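\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Characterizing Weakly Reversible Deficiency Zero Split Translations Using Elementary Flux Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnston and Burton used reaction-to-reaction graphs to construct weakly reversible, deficiency zero translations of reaction networks whose elementary flux modes have all entries zero or one. We remove this hypothesis and obtain a necessary and sufficient condition. A network has a weakly reversible, deficiency zero \emph{split} translation if and only if its modes cover the reactions and are the minimal closed sets of a branching reaction-to-reaction graph that respects common sources. In particular, the supports of the modes matter and their entries do not. The condition gives polynomial-time algorithms when the grouping of source complexes is prescribed, and when the grouping is free and the modes are linearly independent. If each reaction may be split into at most $q$ pieces, the problem is NP-complete for every $q\ge 3$.
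\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{chemical reaction network} (CRN) lists the reactions by which complexes, or formal sums of species, are converted into one another. Under mass-action kinetics it defines a system of polynomial differential equations whose rate constants are seldom known. The Deficiency Zero Theorem describes the positive steady states of this system for all rate constants, provided that the network is weakly reversible and has deficiency zero \cite{Feinberg,Horn,HJ}. We abbreviate this pair of properties by WR0.

Most biochemical networks are not WR0. \emph{Network translation} \cite{J1} moves their reactions to new complexes while keeping the original rates. The result is a generalized mass-action system \cite{MR}, and if it is WR0 then the steady states can often be parametrized explicitly \cite{JMP}. The main theorem of Johnston and Burton \cite{JB} constructs a WR0 translation from a directed graph on the reactions whose minimal cycles match the elementary flux modes. It requires the modes to cover the reactions and to be \emph{unitary}, that is, to have entries zero and one. Of the 508 models tested in \cite{JB}, 239 violated one of these two requirements. The theorem is still the basis of the translation step in the recent package CRITERIA \cite{VRH}.

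Johnston \cite{J2} later introduced \emph{split} translations, in which a reaction may be divided among several edges with a common source. He observed that the elementary mode methods do not readily extend to them, and searched instead with a mixed-integer program in which the number of pieces is fixed in advance.

We show here that the elementary modes determine exactly when a WR0 split translation exists. Our main result, Theorem \ref{thm:main}, drops the unitary hypothesis of \cite{JB}, is an equivalence, and includes unsplit translations as a special case. It also identifies a canonical reaction-to-reaction graph, which can be computed by linear programming without listing the modes. Theorem \ref{thm:alg} derives polynomial-time algorithms from this, and Theorem \ref{thm:hard} shows that bounding the number of pieces makes the problem NP-complete. We do not determine the complexity of the unrestricted search for arbitrary networks.

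As an illustration, let a substrate $G$ be consumed by two pathways with different ATP yields:
\begin{equation}
\label{yield}
\emptyset \xrightarrow{r_1} G,\qquad
G+\mathrm{ADP} \xrightarrow{r_2} \mathrm{ATP},\qquad
G+2\,\mathrm{ADP} \xrightarrow{r_3} 2\,\mathrm{ATP},\qquad
\mathrm{ATP} \xrightarrow{r_4} \mathrm{ADP}.
\end{equation}
The modes are $(1,1,0,1)$ and $(1,0,1,2)$. The four reaction vectors lie in a plane and are pairwise nonparallel, whereas the edges of a deficiency zero network of rank two have at most three directions. Moving or rescaling whole reactions therefore cannot give deficiency zero. Splitting $r_2$ and $r_3$ gives the WR0 network
\begin{equation}
\label{yieldsplit}
\mathrm{ADP}\ \xrightleftharpoons[\ r_2\ \&\ r_3\ ]{r_1}\ G+\mathrm{ADP}\ \xrightleftharpoons[r_4]{\ r_2\ \&\ 2r_3\ }\ G+\mathrm{ATP}.
\end{equation}

Section \ref{sec:background} collects definitions. Section \ref{sec:main} proves the characterization and its computational consequences. Section \ref{sec:examples} treats two further networks, and Section \ref{sec:conclusions} lists open questions. Appendix \ref{app} explains how a split translation yields the steady states.

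Three conventions apply below.
\begin{itemize}
\item A vector is \emph{positive} if all of its entries are, and $\one$ is the vector of ones.
\item $\one_i$ is the $i$th unit vector, and $x^y=\prod_i x_i^{y_i}$.
\item \emph{Minimal} always refers to inclusion of sets.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Chemical Reaction Networks}

A CRN on $m$ species has reactions $r_1,\dots,r_r$, which we identify with the elements of $\R=\{1,\dots,r\}$. Reaction $j$ has a \emph{source complex} $y_j\in\mathbb{Z}^m_{\ge0}$ and a nonzero \emph{reaction vector} $\gamma_j\in\mathbb{Z}^m$. The \emph{stoichiometric matrix} $\Gamma$ has columns $\gamma_j$, and $s=\rank\Gamma$. For rate constants $k_j>0$ the mass-action system is
\begin{equation}
\label{ode}
\frac{dx}{dt}=\sum_{j\in\R}k_jx^{y_j}\gamma_j .
\end{equation}
It has $m-s$ independent stoichiometric conservation laws. The reactions with a given source complex form a \emph{source set}, and $\F$ denotes the partition of $\R$ into source sets.

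A directed graph is \emph{weakly reversible} if each of its connected components is strongly connected. When the vertices are complexes, the components are called \emph{linkage classes}. The \emph{deficiency} is then the number of vertices, minus the number of linkage classes, minus the dimension of the span of the edge vectors.

A \emph{Laplacian} is a square matrix $L$ with nonnegative off-diagonal entries and zero column sums. Its graph has an edge $h\to i$ whenever $L_{ih}>0$. We rely on two classical facts.
\begin{itemize}
\item[(L)] The kernel of a Laplacian has a basis of nonnegative vectors whose supports are the terminal strong components of its graph \cite{FH}. In particular, it contains a positive vector exactly when the graph is weakly reversible.
\item[(T)] For every subspace $K\subseteq\mathbb{R}^p$ there are nonnegative vectors $v\in K$ and $u\in K^\perp$ with complementary supports \cite{Tucker}.
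\end{itemize}

\subsection{Split Translation}

The next definition is the structural part of \cite[Definition 12]{J2}, with real weights allowed.

\begin{dfn}
\label{def:split}
A \emph{split translation} of a CRN consists of distinct complexes $y'_1,\dots,y'_n\in\mathbb{R}^m_{\ge0}$, a map $\sigma:\R\to\{1,\dots,n\}$ that is constant on source sets, and weights $b_{ij}\ge0$ for $i\ne\sigma(j)$, such that
\begin{equation}
\label{split}
\gamma_j=\sum_{i\ne\sigma(j)}b_{ij}\,\bigl(y'_i-y'_{\sigma(j)}\bigr),\qquad j\in\R .
\end{equation}
Its reaction graph has an edge $\sigma(j)\to i$ whenever $b_{ij}>0$, and is required to have no isolated vertex. The translation has \emph{$q$ slices} if the weights are integers and $\sum_{i\neq\sigma(j)} b_{ij}\le q$ for every $j$. A translation with one slice is \emph{structural}.
\end{dfn}

Assigning the rate $b_{ij}k_jx^{y_j}$ to the edge $\sigma(j)\to i$ reproduces \eqref{ode}. The structural translations are those of \cite{JB} that keep each source set together. As in \cite{J2}, the new complexes need not be integral. Rational weights can thus be made integral by multiplying them by a common denominator and dividing the complexes by it.

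In a weakly reversible translation $\sigma$ is onto. We call the sets $N_i=\sigma^{-1}(i)$ its \emph{classes}, and call the translation \emph{proper} if they are the source sets. If there are $\ell$ linkage classes, the \emph{kinetic-order deficiency} \cite{MR,JMP} is
\[
\tilde\delta=|\F|-\ell-\dim\operatorname{span}\{y_j-y_{j'}:\ \sigma(j)\text{ and }\sigma(j')\text{ lie in one linkage class}\}.
\]

A \emph{splitting matrix} for a partition $\{N_1,\dots,N_n\}$ of $\R$ is an $n\times r$ matrix $B$ whose columns are nonzero and sum to zero, with $b_{ij}\ge0$ for $j\notin N_i$. The only negative entry of column $j$ is then in the row of its class. The weights of a weakly reversible translation extend uniquely to a splitting matrix, and \eqref{split} becomes $\Gamma=Y'B$, where $Y'$ has columns $y'_i$.

\begin{exa}
The translation \eqref{yieldsplit} has classes $N_1=\{1\}$, $N_2=\{2,3\}$, $N_3=\{4\}$ and matrix
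\[
B=\begin{bmatrix}-1&1&1&0\\ 1&-2&-3&1\\ 0&1&2&-1\end{bmatrix}.
\]
It has three slices, and its deficiency is $3-1-2=0$.
\end{exa}

\subsection{Elementary Flux Modes}

A \emph{flux} is a nonnegative vector in $\ker\Gamma$. An \emph{elementary flux mode}, or \emph{mode}, is a nonzero flux of minimal support. The modes generate the extreme rays of the cone of fluxes. Each is determined up to scale by its support, with which we often identify it. The modes are \emph{unitary} if they can be scaled to have entries zero and one. They \emph{cover} $\R$ if every reaction belongs to one of them, or equivalently if there is a positive flux.

Suppose that the modes cover $\R$. Then the flux cone spans $\ker\Gamma$. Its faces correspond to the supports of fluxes, which are the unions of modes, and its dimension is the length of a longest chain of faces. Hence \emph{the supports of the modes determine $\rank\Gamma$}. These definitions and remarks apply to any real matrix in place of $\Gamma$.

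\section{Main Results}
\label{sec:main}

The methods of \cite{TJ,JB} look for translations in which modes become directed cycles. Hong, Hernandez, Kim and Kim \cite{HHKK} characterize the networks with a weakly reversible translation in a somewhat broader sense. For deficiency zero they give necessary conditions and then enumerate candidates. Craciun, Jin and Yu \cite{CJY} find WR0 realizations when the vertices are the exponents of the given monomials, so that no translation takes place.

Our proofs also draw on ideas from linear programming. Systems with at most one positive entry in each column are known as (pre-)Leontief substitution systems. Dantzig and Veinott \cite{DV} use linear programs to discover totally Leontief systems hidden by row operations. Links between such sign patterns and the faces of a polyhedron appear, under nondegeneracy, in \cite{PB,ML}. Flux cones can be highly degenerate, and we assume nothing of this kind.

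\subsection{Branching Reaction-to-Reaction Graph}

In the graph of \cite{JB}, a reaction points to the reactions that start where it ends. A split reaction ends at several complexes, which leads to the following extension.

\begin{dfn}
Let $\Pt=\{N_1,\dots,N_n\}$ be a partition of $\R$. A \emph{branching reaction-to-reaction graph} on $\Pt$, or \emph{branching graph}, is a directed graph $G$ on $\R$ in which the out-neighbors of each reaction form a union of classes other than its own. We write $j\to N_i$ if $j$ points to the members of $N_i$. The \emph{class graph} $H(G)$ has an edge $h\to i$ whenever $j\to N_i$ for some $j\in N_h$. A nonempty set $X\subseteq\R$ is \emph{closed} if $j\in X$ and $j\to N_i$ imply $X\cap N_i\ne\emptyset$. We say that:
\begin{enumerate}
\item $\Pt$ is \emph{CS-compatible} if every source set lies in one class;
\item $G$ is \emph{EM-compatible} if its minimal closed sets are exactly the modes;
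\item $G$ is \emph{simple} if every reaction points to exactly one class.
\end{enumerate}
\end{dfn}

In a simple graph the minimal closed sets are the minimal vertex sets of directed cycles, as in \cite{JB}. A splitting matrix $B$ defines a branching graph $G(B)$, with $j\to N_i$ when $b_{ij}>0$. If $B$ comes from a translation, the class graph of $G(B)$ is the reaction graph of that translation. A second branching graph is defined by the modes alone.

\begin{dfn}
A reaction $j\notin N_i$ \emph{forces} $N_i$ if every mode containing $j$ meets $N_i$. The \emph{forcing graph} $G_\Pt$ has $j\to N_i$ exactly when $j$ forces $N_i$. We write $H_\Pt$ for its class graph.
\end{dfn}

\begin{exa}
In \eqref{yield} the modes are $\{1,2,4\}$ and $\{1,3,4\}$. For the classes $\{1\}$, $\{2,3\}$, $\{4\}$, every reaction forces both of the other classes. The simple graph in which $1$ points to $2$ and $3$, these point to $4$, and $4$ points to $1$ is also EM-compatible. The network thus meets every hypothesis of \cite{JB} except that of unitary modes, yet it has no WR0 structural translation. A theorem without that hypothesis must allow a wider class of translations.
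\end{exa}

\subsection{Main Theory}

We first describe the kernel of a splitting matrix. Part 2 below is familiar from Markov decision processes, where the minimal closed sets are the minimal end components \cite{dA}.

\begin{lem}
\label{lem:B}
Let $B$ be a splitting matrix for a partition $\Pt$ with $n$ classes. Let $H$ be the class graph of $G(B)$, and suppose that it has $\ell$ components.
\begin{enumerate}
\item $\ker B$ contains a positive vector if and only if $H$ is weakly reversible. In that case $\rank B=n-\ell$.
\item The supports of the modes of $B$ are the minimal closed sets of $G(B)$.
\item If $\Pt$ is CS-compatible, then $B$ is the matrix of a WR0 split translation if and only if $H$ is weakly reversible and $\ker B=\ker\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\sigma(j)$ be the index of the class of $j$. For positive $v\in\mathbb{R}^r$, let $L(v)$ be the $n\times n$ matrix whose $h$th column is $\sum_{j\in N_h}v_jB_{\cdot,j}$. This is a Laplacian with graph $H$.

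1. If $Bv=0$ with $v$ positive, then $L(v)\one=0$, so $H$ is weakly reversible by (L). Conversely, let $H$ be weakly reversible. By (L), $L(\one)$ has rank $n-\ell$ and a positive kernel vector $\psi$. Then $v_j=\psi_{\sigma(j)}$ defines a positive vector in $\ker B$. Let $Z\subseteq\mathbb{R}^n$ consist of the vectors that sum to zero on every component of $H$. Since $\im L(\one)\subseteq\im B\subseteq Z$ and $\dim Z=n-\ell$, we have $\im B=Z$.

2. Let $v\ge0$ be a nonzero vector in $\ker B$. If $v_j>0$ and $b_{ij}>0$, then the sum $(Bv)_i=0$ also has a negative term, which comes from $N_i$. So the support of $v$ is closed.

Conversely, let $X$ be closed. The columns indexed by $X$ vanish outside the rows of the classes that meet $X$. Adding these columns class by class gives a Laplacian on those rows. It has a nonzero kernel vector $\psi\ge0$. Setting $v_j=\psi_{\sigma(j)}$ on $X$ and $v_j=0$ elsewhere gives a nonzero nonnegative vector of $\ker B$ supported in $X$. Supports and closed sets therefore have the same minimal members.

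3. Let $H$ be weakly reversible and $\Gamma=Y'B$. The edge vectors of the translation span $Y'Z=\im\Gamma$, so its deficiency is $n-\ell-s=\rank B-\rank\Gamma$. Since $\ker B\subseteq\ker\Gamma$, this vanishes exactly when the kernels agree.

It remains to construct $Y'$ when the kernels agree. The rule $Bv\mapsto\Gamma v$ defines an injective linear map on $Z$. Let $Y'$ be any linear extension to $\mathbb{R}^n$. Its columns are distinct within each component, by injectivity. Adding a common vector to the columns of one component leaves $Y'B$ unchanged, so all columns can be made nonnegative and distinct.
\end{proof}

Next we recover the rows of a splitting matrix from the modes.

\begin{lem}
\label{lem:u}
For each class $N_i$ of a partition of $\R$, the row space of $\Gamma$ contains a rational vector $u_i$ such that, for $j\notin N_i$, we have $u_{ij}>0$ if $j$ forces $N_i$ and $u_{ij}=0$ otherwise.
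\end{lem}

\begin{proof}
Delete the columns $N_i$ from $\Gamma$ and apply (T) to the kernel of the remaining matrix, obtaining $v$ and $u$. Every flux that vanishes on $N_i$ is orthogonal to $u$, so its support lies in that of $v$. The support of $v$ is therefore the union of the modes that miss $N_i$, and the support of $u$ is the set of reactions that force $N_i$. Now $u$ is the restriction of $w^T\Gamma$ for some $w$, and we put $u_i=w^T\Gamma$. The sign conditions on $w$ are linear with integer coefficients, so $w$ may be taken rational.
\end{proof}

Lemma \ref{lem:u} says nothing about the entries of $u_i$ on $N_i$, or about sums of different $u_i$. A dimension count controls both.

\begin{lem}
\label{lem:count}
Suppose that the modes cover $\R$. Let $\Pt$ be a partition with $n$ classes such that $H_\Pt$ is weakly reversible with $\ell$ components. Then $n-\ell\le s$. If $n-\ell=s$, there is a rational splitting matrix $B$ for $\Pt$ with $G(B)=G_\Pt$ and $\ker B=\ker\Gamma$.
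\end{lem}

\begin{proof}
Fix a positive flux $v$ and vectors $u_i$ as in Lemma \ref{lem:u}. Let $C$ be a component of $H_\Pt$, and let $\R_C$ be the union of its classes. No reaction outside $\R_C$ forces a class of $C$, so the vectors $u_i$ with $i\in C$ are supported in $\R_C$. Define
\[
M_{ih}=\sum_{j\in N_h}u_{ij}v_j,\qquad i,h\in C .
\]
The rows of $M$ sum to zero because $u_i\cdot v=0$. For $i\ne h$ we have $M_{ih}\ge0$, with strict inequality exactly when $h\to i$ in $H_\Pt$. Hence $M^T$ is a Laplacian with a strongly connected graph, and $\ker M^T$ is spanned by a positive vector.

Every relation $\sum_{i\in C}\pi_iu_i=0$ satisfies $M^T\pi=0$. The span $V_C$ of these vectors thus has dimension at least $|C|-1$, and in the case of equality there is a relation with all $\pi_i$ positive and rational. The spaces $V_C$ have disjoint supports and lie in the row space of $\Gamma$. Therefore
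\[
s\ \ge\ \sum_C\dim V_C\ \ge\ \sum_C(|C|-1)\ =\ n-\ell .
\]

If $n-\ell=s$, every component has a positive relation. Let $B$ have rows $\pi_iu_i$. Its columns sum to zero, and its entries with $j\notin N_i$ have the signs given by Lemma \ref{lem:u}. Its rows span the row space of $\Gamma$, so $\ker B=\ker\Gamma$. No column of $B$ is zero, because no $\gamma_j$ is.
\end{proof}

We can now state the characterization.

\begin{thm}
\label{thm:main}
Consider a CRN of rank $s$ and a CS-compatible partition $\Pt$ of $\R$ into $n$ classes. The following are equivalent.
\begin{enumerate}
\item The CRN has a WR0 split translation with classes $\Pt$.
\item The modes cover $\R$, and some branching graph on $\Pt$ is EM-compatible.
\item The modes cover $\R$, and $H_\Pt$ is weakly reversible with $n-s$ components.
\end{enumerate}
When these hold, $G_\Pt$ is EM-compatible and is the graph of a WR0 split translation with integer weights and rational complexes. The linkage classes of every WR0 split translation with classes $\Pt$ are the components of $H_\Pt$.

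Moreover, the CRN has a WR0 structural translation with classes $\Pt$ if and only if the modes are unitary and condition 2 holds with a simple graph.
\end{thm}

\begin{proof}
($1\Rightarrow2$) Let $B$ be the matrix of the translation. By Lemma \ref{lem:B}, $\ker B=\ker\Gamma$, this kernel contains a positive vector, and $G(B)$ is EM-compatible.

($2\Rightarrow3$) Let $G$ be EM-compatible. Every reaction $j$ points to some class, since otherwise $\{j\}$ would be a mode and $\gamma_j$ would vanish. Let $B^0$ be the splitting matrix with graph $G$ and all positive entries equal to one. By Lemma \ref{lem:B}(2), the modes of $B^0$ and of $\Gamma$ have the same supports, although the two kernels may differ. These supports cover $\R$, so $\rank B^0=\rank\Gamma=s$. By Lemma \ref{lem:B}(1), $H(G)$ is weakly reversible with $n-s$ components.

Every mode is closed in $G$, so $G\subseteq G_\Pt$. A minimal closed set lies in $\R_C$ for a single component $C$ of $H(G)$, because its intersection with each $\R_C$ is closed or empty. Every reaction lies in a mode, and so forces only classes of its own component. Thus $H_\Pt$ arises from $H(G)$ by adding edges within strongly connected components. It is weakly reversible with the same components.

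($3\Rightarrow1$) Apply Lemma \ref{lem:count} and then Lemma \ref{lem:B}(3).

This last construction has graph $G_\Pt$, which is therefore EM-compatible. Its data can be chosen rational, and the weights can then be made integral. The claim about linkage classes follows by applying the proof of $2\Rightarrow3$ to $G(B)$.

Finally, if $G$ is simple then $B^0$ is the incidence matrix of a directed multigraph, and its modes are the indicator vectors of directed cycles. If the modes of $\Gamma$ are unitary as well, the two matrices have the same modes. These span both kernels, so Lemma \ref{lem:B}(3) gives a structural translation with matrix $B^0$. Conversely, the matrix of a WR0 structural translation is an incidence matrix with kernel $\ker\Gamma$. Its graph is simple and its modes are unitary.
\end{proof}

\begin{cor}
\label{cor:one}
A CRN has a WR0 split translation if and only if its modes cover $\R$ and there is a CS-compatible partition $\Pt$ with $s+1$ classes for which $H_\Pt$ is strongly connected. In particular, existence depends only on the source sets and the supports of the modes.
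\end{cor}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to reduce a WR0 split translation to one linkage class. Merge two classes from different linkage classes and add the corresponding rows of $B$. This gives a splitting matrix with a weakly reversible class graph, and lowers both $n$ and $\ell$ by one. By Lemma \ref{lem:B}(1) the rank is unchanged, and hence so is the kernel. Repeat, and apply Lemma \ref{lem:B}(3).
\end{proof}

\begin{rem}
\label{rem:JB}
Whenever the conclusion of the theorem of \cite{JB} holds, the graph in that theorem is the simple branching graph of the translation. This case is covered by the last part of Theorem \ref{thm:main}. The partition cannot be omitted from our hypothesis, however. The proof in \cite{JB} uses the fact that the minimal cycles span the cycle space, and this can fail for an arbitrary graph on $\R$; see Section \ref{sec:unitary}. The algorithm of \cite{JB} guards against this by checking its linear system for consistency.
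\end{rem}

\subsection{Computing Split Translations}

Once the classes are chosen, condition 3 of Theorem \ref{thm:main} leaves nothing to search for. This has the following consequences.

\begin{thm}
\label{thm:alg}
In each case below, one can construct a translation of the stated kind, or decide that none exists, in polynomial time.
\begin{enumerate}
\item For any CRN, a WR0 split translation with prescribed classes, and in particular a proper one.
\item For CRNs with $m-s$ bounded by a constant, a WR0 split translation with $\tilde\delta=0$.
\item For CRNs with linearly independent modes, a WR0 split translation.
\end{enumerate}
\end{thm}

The three steps below prove the three parts. One linear program tests whether the modes cover $\R$, and from now on we assume that they do.

\subsubsection*{Step 1: Testing a Partition}

For each class $N_i$, solve
\[
\text{maximize }\sum_{j\notin N_i}t_j\qquad\text{subject to}\qquad 0\le t_j\le1,\quad t_j\le w\cdot\gamma_j\quad(j\notin N_i).
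\]
The feasible $w$ form a convex cone, so an optimal $w^T\Gamma$ has the largest possible support outside $N_i$. It is therefore a vector $u_i$ as in Lemma \ref{lem:u}, and it identifies the reactions that force $N_i$. These $n$ programs give $H_\Pt$ and decide condition 3. If the condition holds, the coefficients $\pi_i$ and the matrix $Y'$ are found by solving linear equations. This proves part 1.

\subsubsection*{Step 2: Searching over Partitions}

If a WR0 split translation has $\tilde\delta=0$, then $|\F|-\ell\le m$ and $n=s+\ell$, so $|\F|-n\le m-s$. Its classes thus arise from $\F$ by at most $m-s$ mergers, which leaves at most $r^{2(m-s)}$ partitions to test. By Theorem \ref{thm:main}, the partition determines the linkage classes and hence $\tilde\delta$. This proves part 2.

For an arbitrary CRN whose modes are known, Corollary \ref{cor:one} can be written as a binary linear program. For distinct $h,i\in\{1,\dots,s+1\}$, let $z_{ij}=1$ mean $j\in N_i$, and let $a_{hij}=1$ select $j$ as a witness for the edge $h\to i$. The constraints are
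\begin{align}
&\textstyle\sum_i z_{ij}=1,\qquad z_{ij}=z_{ij'}\ \text{ whenever } y_j=y_{j'}, \tag{\textbf{CS}}\\
&\textstyle a_{hij}\le z_{hj},\qquad a_{hij}\le\sum_{j'\in e}z_{ij'}\ \text{ for every mode } e\ni j, \tag{\textbf{EM}}\\
&\textstyle\sum_{h\in W}\sum_{i\notin W}\sum_j a_{hij}\ge1\ \text{ for } \emptyset\ne W\subsetneq\{1,\dots,s+1\}. \tag{\textbf{SC}}
\end{align}
They are feasible exactly when a WR0 split translation exists. No bound on the slices or on the complexes is needed.

\subsubsection*{Step 3: Finding the Partition for Independent Modes}

Suppose that the modes are linearly independent. Then there are $d=r-s$ of them, and the flux cone is simplicial. Linear programming reduces the inequalities $v_j\ge0$ on $\ker\Gamma$ to $d$ irredundant ones, and the modes form the basis dual to these $d$ coordinates. So the modes can be computed in polynomial time, and each mode $e$ has a \emph{private} reaction $p_e$ that lies in no other mode.

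Let $A_j$ be the set of modes containing $j$. For $X\subseteq\R$ put $U(X)=\bigcup_{j\in X}A_j$, and for a mode $e$ put $U(e)=\{e\}$; in this step modes are treated as labels. A reaction $j\notin N$ forces $N$ exactly when $A_j\subseteq U(N)$.

An \emph{instance} $(D,\Ss,\A)$ consists of a nonempty set $D$ of modes, a family $\Ss$ of source sets $S$ with $|S|\ge2$ and $U(S)\subseteq D$, and a family $\A$ of nonempty subsets of $D$, called \emph{demands}. The elements of $D$ and $\Ss$ are its \emph{objects}. The instance of the CRN has all modes, all source sets of size at least two, and a demand $A_j$ for every source set of the form $\{j\}$.

\begin{dfn}
A \emph{certificate} for an instance is an oriented forest whose nodes, called \emph{bags}, partition the objects. Writing $U(t)$ for the union of $U$ over the objects in a bag $t$, we require the following.
\begin{enumerate}
\item There is one edge for each reaction $j\in S\in\Ss$, and there are no others. This edge leaves the bag of $S$ and enters a bag $t$ with $A_j\subseteq U(t)$.
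\item Every demand is contained in $U(t)$ for some bag $t$.
\end{enumerate}
\end{dfn}

If $e\in U(t)$ and $t$ does not hold $e$ itself, then some edge $j$ with $e\in A_j$ leaves $t$. Since a forest has no cycles, we obtain:
\begin{itemize}
\item[($*$)] If $e\in U(t)$, there is a directed path from $t$ to the bag of $e$, all of whose edges $j$ have $e\in A_j$.
\end{itemize}

\begin{lem}
\label{lem:cert}
The CRN has a WR0 split translation if and only if its instance has a certificate. The translation can be computed from the certificate in polynomial time.
\end{lem}

\begin{proof}
($\Longrightarrow$) Take $\Pt$ as in Corollary \ref{cor:one}. We list its classes so that every reaction with $|A_j|\ge2$ forces a class earlier than its own. Suppose that a partial list cannot be continued. Then each unlisted class contains a reaction with $|A_j|\ge2$ that forces no listed class. These reactions form a closed set of $G_\Pt$. By EM-compatibility this set contains a mode, and hence a private reaction, which is a contradiction.

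Form a multigraph $T$ whose nodes are the classes and the modes. Each reaction $j$ gives an edge leaving its class. The edge enters the mode $e$ if $A_j=\{e\}$, and otherwise enters an earlier class forced by $j$. In both cases $A_j$ lies in the set $U$ of the head. There are no directed cycles, so, as in ($*$), every class $N$ has a path to each mode of $U(N)$. Adjacent classes of $H_\Pt$ share a mode, and every mode meets a class, so $T$ is connected. It has $r$ edges and $s+1+d=r+1$ nodes, and is therefore a tree.

Contract every edge $j$ for which $\{j\}$ is a source set. Give each resulting node the modes and the members of $\Ss$ found in the nodes merged into it. Then the set $U$ of every old node lies in the set $U$ of its bag. This follows by induction along the list, since for a contracted edge $j$ the set $A_j$ is covered by its head, which is a mode or an earlier class in the same bag. Hence the bags are nonempty and form a certificate.

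($\Longleftarrow$) Merging bags from different components, we may assume that the certificate is a tree. Let it have $c$ edges. Start from the partition of $\R$ into singletons and unite each $S\in\Ss$, which takes $c-|\Ss|$ mergers. Then, for each bag, unite its source sets and the reactions $p_e$ of its modes. This takes at most $|\Ss|+d-(c+1)$ further mergers. The resulting partition $\Pt$ is CS-compatible and has at least $r-(d-1)=s+1$ classes.

Let $N(t)$ be the class that receives the bag $t$, so that $U(t)\subseteq U(N(t))$. For an edge $j$ from $t$ to $t'$, the reaction $j\in N(t)$ lies in or forces $N(t')$. Choose $e\in A_j$. By ($*$), $N(t')$ reaches the class of $p_e$ in $H_\Pt$, and $p_e$ lies in or forces $N(t)$. All classes $N(t)$ are therefore mutually reachable. Any other class is a source set $\{j\}$. It forces some $N(t)$ because $A_j$ is a demand, and it is forced by $p_e$ for $e\in A_j$. Thus $H_\Pt$ is strongly connected. By Lemma \ref{lem:count} it has exactly $s+1$ classes, and Step 1 produces the translation.
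\end{proof}

The recursion in the next proof is in the spirit of the tree-building algorithm of \cite{ASSU}.

\begin{lem}
\label{lem:rec}
A certificate for an instance can be found, or shown not to exist, in polynomial time.
\end{lem}

\begin{proof}
Let $D_1,\dots,D_k$ be the components of the hypergraph on $D$ with hyperedges $U(S)$, $S\in\Ss$. Given a certificate $T$, let $T_a$ consist of the bags with $U(t)\cap D_a\ne\emptyset$ and the edges with $A_j\subseteq D_a$. By ($*$), every bag $t$ of $T_a$ is joined within $T_a$ to the bags of all modes in $U(t)\cap D_a$. Since $D_a$ is connected, $T_a$ is a tree. The trees $T_a$ share no edges.

\emph{Case $k\ge2$.} Join each demand to the components $D_a$ that it meets. Suppose that this bipartite graph has a cycle. In a certificate, choose a bag covering each demand on the cycle, and join consecutive bags by a path in the tree $T_a$ of the component between them. This is a closed walk that repeats no edge. In a forest it must be trivial, so the chosen bags coincide. We may therefore replace the demands on the cycle by their union without changing the set of certificates. Repeat until the bipartite graph is a forest.

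Now form an instance on each $D_a$, with its own source sets and the nonempty demands $A\cap D_a$. A certificate $T$ restricts to a certificate $T_a$ for each of them. Conversely, given certificates for all of them, choose a bag covering each nonempty $A\cap D_a$, and merge the bags chosen for the same demand $A$. This creates no cycle because the bipartite graph is a forest, so it gives a certificate for the whole instance.

\emph{Case $k=1$.} If $\Ss$ is empty, then $|D|=1$ and one bag suffices. Otherwise, for $S\in\Ss$, form a new instance $I_S$ as follows: delete $S$ and all demands contained in $U(S)$, and then add the demands $A_j$, $j\in S$. Its \emph{pieces} are its restrictions to the components of the hypergraph on $D$ formed by its demands and the sets $U(S')$, $S'\ne S$. Since $k=1$, every piece contains some $A_j$ with $j\in S$. Call $S$ \emph{removable} if distinct $j\in S$ give distinct pieces. We prove two claims.

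(a) \emph{If a certificate exists, some $S$ is removable.} The certificate is a tree with at least one edge. Choose a bag $t$ with no incoming edge. It has an outgoing edge, so it holds some $S\in\Ss$. For each edge $j$ leaving $t$, let $D(j)$ be the set of modes held in the subtree beyond $j$. By ($*$), every bag $t'$ in that subtree has $U(t')\subseteq D(j)$, and in particular $A_j\subseteq D(j)$. Hence $\bigcup_{j\in S}D(j)$ contains $U(S)$, and contains or misses each other $U(S')$. Since $k=1$, this union is $D$, and so $t$ holds $S$ alone. Every $U(S')$ with $S'\neq S$, and every demand not contained in $U(S)$, therefore lies in a single $D(j)$. Thus $S$ is removable.

(b) \emph{If $S$ is removable, a certificate exists exactly when every piece of $I_S$ has one.} Given certificates for the pieces, add the bag $\{S\}$ and direct each edge $j\in S$ to a bag covering the demand $A_j$. These bags lie in different pieces, so no cycle arises. The new bag covers the deleted demands.

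Conversely, take a certificate for the original instance, and let $D'$ be the set of modes of the piece containing $A_j$, where $j\in S$. Delete all objects outside this piece, including $S$. Keep only the edge $j$ and the edges of the remaining source sets. An object other than $S$ whose set $U$ meets $D'$ belongs to the piece. So $U(t)\cap D'$ can shrink only at the former bag of $S$, and only by elements of $A_j$. Contracting $j$ restores these elements, because its head covers $A_j$. Empty bags are isolated, and discarding them leaves a certificate for the piece.

The algorithm picks any removable $S$ and recurses on its pieces, or reports failure if there is none. In both cases a recursive step partitions $D$ into at least two nonempty sets, so fewer than $2d$ instances occur. The number of demands plus the number of reactions in $\Ss$ never increases from an instance to a subinstance. The total time is polynomial.
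\end{proof}

Lemmas \ref{lem:cert} and \ref{lem:rec} complete the proof of Theorem \ref{thm:alg}. If $\Ss$ is empty, one bag holding all modes is a certificate. Hence \emph{every CRN whose reactions have distinct sources, and whose modes are independent and cover $\R$, has a WR0 split translation}.

The program of \cite{J2} fixes the number of slices. Together with deficiency zero, that restriction makes even the case just solved hard.

\begin{thm}
\label{thm:hard}
For each fixed $q\ge3$, it is NP-complete to decide whether a CRN has a WR0 split translation with $q$ slices. This remains true when the modes are unitary and linearly independent.
\end{thm}

\begin{proof}
The matrix $B$ has at most $r$ rows and integer entries bounded by $q$, and Lemma \ref{lem:B}(3) verifies it. So the problem is in NP. We reduce from $q$-colorability \cite{GJ}. Given a graph $(V,E)$, write $X=X_1+\dots+X_q$ and take the reactions
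\begin{gather*}
\emptyset\rightleftarrows X_i\quad(1\le i\le q),\qquad \emptyset\to X+Z_v+Z_w\quad(vw\in E),\\
C_v\to C_v+Z_v,\qquad Z_v\to\emptyset,\qquad \emptyset\to X+Z_v\qquad(v\in V).
\end{gather*}
Each mode consists of one production reaction and the degradations of its net products. The modes are thus unitary and independent.

Suppose that $c$ is a proper coloring. Use the affinely independent complexes $\emptyset$, $X_i$ and $X_{c(v)}+Z_v$. Place the reactions with vectors $\pm X_i$ on $\emptyset\rightleftarrows X_i$, and those with vectors $\pm Z_v$ on $X_{c(v)}\rightleftarrows X_{c(v)}+Z_v$. Each of the vectors $X+Z_v$ and $X+Z_v+Z_w$ is a sum of $q$ of the nonzero complexes. This gives a WR0 translation with $q$ slices.

Conversely, let $B$ be the matrix of such a translation, and let $o$ be the vertex of the reactions with source $\emptyset$. Since $\ker B=\ker\Gamma$, there is an injective linear map $\varphi$ with $\varphi(\gamma_j)=B_{\cdot,j}$. If both $\gamma$ and $-\gamma$ are reaction vectors, then $\varphi(\gamma)$ has one negative and one positive entry. Hence
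\[
\varphi(X_i)=\beta_i(\one_{a_i}-\one_o),\qquad \varphi(Z_v)=\beta_v(\one_{h_v}-\one_{t_v})
\]
for some vertices $a_i,h_v,t_v$ and positive integers $\beta_i,\beta_v$. These vectors are independent, so the corresponding edges form a forest.

The column $\varphi(X+Z_v)$ is negative only at $o$. Thus $t_v\in\{o,a_1,\dots,a_q\}$, and the forest property puts $h_v$ outside this set. The entry at $o$ is at least $-q$, so every $\beta_i$ equals one and $t_v\ne o$. Define $c(v)$ by $t_v=a_{c(v)}$. If $c(v)=c(w)$ for an edge $vw$, then $\varphi(X+Z_v+Z_w)$ has the entry $1-\beta_v-\beta_w<0$ at $a_{c(v)}$, which is impossible. So $c$ is a proper coloring.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Example: MAPK Model with ATP Turnover}

We modify the MAPK network studied in \cite{JB} so that the two catalytic kinase steps consume ATP, which is regenerated two molecules at a time:
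\begin{gather*}
X+K\xrightleftharpoons[r_2]{r_1}XK,\qquad XK+\mathrm{ATP}\xrightarrow{r_3}X_p+K+\mathrm{ADP},\\
X_p+K\xrightleftharpoons[r_5]{r_4}X_pK,\qquad X_pK+\mathrm{ATP}\xrightarrow{r_6}X_{pp}+K+\mathrm{ADP},\\
X_{pp}+M\xrightleftharpoons[r_8]{r_7}X_{pp}M\xrightarrow{r_9}X_pM\xrightleftharpoons[r_{11}]{r_{10}}X_p+M,\\
X_p+M\xrightleftharpoons[r_{13}]{r_{12}}X_p^*M\xrightarrow{r_{14}}XM\xrightleftharpoons[r_{16}]{r_{15}}X+M,\qquad
2\,\mathrm{ADP}\xrightarrow{r_{17}}2\,\mathrm{ATP}.
\end{gather*}
The modes are the six reversible pairs together with $\{1,3,12,14,15,17\}$ and $\{4,6,7,9,10,17\}$. In the last two, $r_{17}$ runs at half the rate of the other reactions. The modes are not unitary, so there is no WR0 structural translation. They are independent, so $s=17-8=9$.

Take the ten classes displayed below. Each arrow is an edge of $H_\Pt$, as can be read from the list of modes:
\begin{gather*}
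\{4,11,12\}\to\{13,14\}\to\{15\}\to\{1,16\}\to\{2,3\}\to\{17\}\to\{4,11,12\},\\
\{4,11,12\}\to\{5,6\}\to\{7\}\to\{8,9\}\to\{10\}\to\{4,11,12\}.
\end{gather*}
The partition keeps the source sets $\{8,9\}$, $\{11,12\}$ and $\{13,14\}$ together, and $H_\Pt$ is strongly connected. Corollary \ref{cor:one} gives a WR0 split translation.

\subsection{Example: A Unitary Network That Must Be Split}
\label{sec:unitary}

Let $r_i$ be the reaction $X_i\to\emptyset$ for $i=1,2,3$, and add
\[
Y_1\xrightarrow{r_4}Y_1+X_1+X_2,\qquad Y_2\xrightarrow{r_5}Y_2+X_2+X_3,\qquad Y_3\xrightarrow{r_6}Y_3+X_1+X_3 .
\]
The sources are distinct. The modes $\{1,2,4\}$, $\{2,3,5\}$ and $\{1,3,6\}$ are unitary and cover $\R$. Placing $r_4$, $r_5$ and $r_6$ at the complex $\emptyset$ gives a WR0 split translation on the graph $\emptyset\rightleftarrows X_i$, $i=1,2,3$.

There is no WR0 structural translation. In such a translation the three modes would be cycles. Their symmetric difference $\{4,5,6\}$ would have even degree at every vertex, and so would contain an undirected cycle. But $\gamma_4$, $\gamma_5$ and $\gamma_6$ are linearly independent.

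Now take the graph on $\R$ formed by the triangles
\[
1\to2\to4\to1,\qquad 2\to3\to5\to2,\qquad 1\to3\to6\to1 .
\]
Every directed cycle passes through $4$, $5$ or $6$, and then contains the vertices of the corresponding triangle. The minimal vertex sets of cycles are therefore exactly the modes. With minimality understood in this way, the graph satisfies the hypotheses of the theorem in \cite{JB}, while the conclusion fails. This is the point raised in Remark \ref{rem:JB}.

\section{Conclusions}
\label{sec:conclusions}

Replacing cycles by minimal closed sets turns the reaction-to-reaction method into an exact criterion for WR0 split translations, with no restriction on the entries of the modes. For a given grouping of the source complexes, the criterion takes one linear program per class. Three questions remain.
\begin{enumerate}
\item By Theorem \ref{thm:alg}(1), the existence of a WR0 split translation is in NP. We do not know whether it can be decided in polynomial time for all networks.
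\item Theorem \ref{thm:hard} leaves open the case of two slices.
\item We have not run the method on the models tested in \cite{JB}. It would be useful to know how many of those rejected for non-unitary modes satisfy Corollary \ref{cor:one}.
\end{enumerate}

\appendix

\section{Appendix - Steady States from a Split Translation}
\label{app}

The parametrization argument of \cite{JMP} carries over to Definition \ref{def:split}, and we record it for completeness. Fix a WR0 split translation with matrix $B$. In each class $N_i$ choose a reference source complex $\tilde y_i$. For positive $x$, put
\[
\psi_i=x^{\tilde y_i},\qquad \theta_j=x^{y_j-\tilde y_{\sigma(j)}} .
\]
Reaction $j$ then has rate $k_j\theta_j\psi_{\sigma(j)}$. Since $\ker B=\ker\Gamma$, the point $x$ is a steady state of \eqref{ode} exactly when $L(k\theta)\psi=0$. Here $L$ is the Laplacian from Lemma \ref{lem:B}, and $k\theta$ is the entrywise product.

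By the Matrix-Tree Theorem, the kernel of $L(k\theta)$ on a linkage class is spanned by the vector of tree constants $K_i(k\theta)>0$. The constant $K_i$ is the sum, over spanning trees directed toward $i$, of the products of their edge weights. The positive steady states are therefore the positive solutions of
\[
x^{y_j}=\tau_{C(j)}\,\theta_j\,K_{\sigma(j)}(k\theta),\qquad j\in\R .
\]
Here $C(j)$ is the linkage class of $\sigma(j)$, and each $\tau_C$ is an arbitrary positive number. The vector $\theta$ ranges over the positive vectors that are constant on source sets and equal to one on the reference source sets.

Eliminating the $\tau_C$ and taking logarithms leaves $|\F|-\ell$ linear equations in $\ln x$, of rank $|\F|-\ell-\tilde\delta$. If $\tilde\delta=0$, they are solvable for every $k$ and $\theta$. The translation \eqref{yieldsplit} has $\tilde\delta=4-1-3=0$, and gives
\[
x_{\mathrm{ADP}}=\theta,\qquad
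x_G=\frac{k_1}{\theta(k_2+k_3\theta)},\qquad
x_{\mathrm{ATP}}=\frac{k_1(k_2+2k_3\theta)}{k_4(k_2+k_3\theta)},\qquad \theta>0 .
\]

\end{document}
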